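\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\KK}{\mathfrak K}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}
\title{\bf Observability Indices and the Minimal Time for Observation through Sensor Dynamics with Several Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

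\begin{abstract}
This paper determines the minimal observation time of an exactly observable linear system on a Hilbert space with finitely many outputs, such as a plant observed through sensor dynamics. With one output, this time is a spectral density. With $p$ outputs, the density fixes it only up to a factor $p$. We attach $p$ real numbers, the observability indices, to each ergodic measure on the closure of the frequency translates of the system. The indices add up to the density, and the minimal time is the largest index that occurs. Equivalently, the Nyquist--Landau count gives the exact time once it is applied to every subchannel of the output. For exactly observable plant--sensor cascades with a finite-dimensional interconnection, we obtain a conservation law for the indices and bounds on the time lost in the sensor. For exactly observable systems of boundary-coupled transport equations, the formula becomes algebraic: the minimal time is an integer combination of the travel times divided by an integer $r\le p$. A loop observed through two delay sensors shows that the denominator cannot be dropped.
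\end{abstract}

\section{Introduction}

A sensor with dynamics of its own reports the state of a plant late. If every measurement is delayed by $\tau$, the time lost is $\tau$. If the measurements pass through several coupled lines or strings, the channels mix and the loss is no longer evident. Feng, Wu and Guo \cite{FWG} describe such configurations by the cascade
\begin{equation}\label{cascade}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1C_2x_2(t),\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t),\\[1mm]
y(t)=C_1x_1(t)+D_1C_2x_2(t),
\end{array}\right.
\end{equation}
where $x_2$ is the state of the plant and $x_1$ that of the sensor. Taking $D_1=0$, they design an observer from a Sylvester equation, and they characterize observability when the plant is finite-dimensional. The Sylvester approach is developed further in \cite{Nat,DLM}, and controllability times of particular heat--wave cascades are obtained in \cite{DLM,LPT}. These works leave open how long a general cascade must be watched before its state is determined.

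The known control plays no role in this question, so we set $u=0$. Let $A$ generate a $C_0$-semigroup on a Hilbert space $X$, and let $C\in\mathcal L(D(A),\C^p)$ be admissible \cite{TW}. The pair $(A,C)$ is exactly observable in time $T$ if
\[
\|x\|^2\le c\int_0^T|Ce^{At}x|^2dt,\qquad x\in D(A).
\]
We assume that this holds for some $T$, and denote by $T_*$ the infimum of such times.

For one output and a skew-adjoint generator with separated eigenvalues, the theorem of Kahane and Beurling \cite{Kah,Beu} gives $T_*=D_*$, where $D_*$ is $2\pi$ times the upper uniform density of the spectrum. Several outputs lead to vector-valued exponentials \cite{AI}. In that case $D_*/p\le T_*\le D_*$, and the density alone gives nothing better \cite{BKM}. For one-dimensional hyperbolic systems, optimal times for the dual control problem are known when all components entering at one end are controlled \cite{CN,HO}. For general difference equations there are upper bounds \cite{CFMS}. We know of no formula for $T_*$ that covers several arbitrary outputs, even for transport equations.

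The purpose of this paper is to give one. No basis of eigenvectors, gap condition or reversibility is assumed. The results, all for exactly observable systems with $p<\infty$ outputs, are as follows.
\begin{itemize}
\item Each ergodic measure $m$ on the closure of the frequency translates of the system carries real indices $\nu_1(m)\ge\dots\ge\nu_p(m)\ge0$. The outputs that vanish on $(0,T)$ have density $\sum_j(\nu_j(m)-T)_+$, exactly as for $p$ independent delay lines (Theorem \ref{th:index}).
\item $T_*=\max_m\nu_1(m)$. This is also the largest ratio between the density of the outputs carried by a subchannel and the rank of that subchannel (Theorem \ref{th:time}).
\item In a cascade with a finite-dimensional interconnection, the sum of the indices is additive, although the minimal time is not (Theorem \ref{th:cascade}).
\item For transport equations coupled at the boundary, $T_*$ is a maximum of explicit algebraic ratios (Theorem \ref{th:transport}). It need not be an integer combination of the travel times (Theorem \ref{th:example}).
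\end{itemize}

Several ingredients are classical. Limits of translates go back to Beurling \cite{Beu}; see \cite{Sim} for a recent use of translation hulls in observability. The necessary density count is Landau's \cite{Lan}. Our density is a von Neumann dimension, as in the index theory of \cite{CDSS,CMX}. Real partial indices occur in almost periodic factorization, but such a factorization need not exist \cite{BKS}, and we use none. The two main steps here are a continuous version of Forney's reduction of polynomial bases \cite{For} (Lemma \ref{lem:reduction}), and the fact that a single hidden output produces hidden outputs of positive density (Lemma \ref{lem:spread}).

Section \ref{sec:mot} explains the idea in finite dimensions, and Section \ref{sec:pre} collects preliminaries. The indices are constructed in Section \ref{sec:ind} and the minimal time is found in Section \ref{sec:time}. Section \ref{sec:cas} treats system \eqref{cascade}. Sections \ref{sec:tr} and \ref{sec:ex} contain the applications, and Section \ref{sec:con} concludes. Two auxiliary proofs are placed in the Appendix.

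Hilbert spaces are complex and separable, and $P_V$ is the orthogonal projection onto $V$. Functions on an interval are extended by zero to $\R$, and $\hat y(s)=\int e^{-st}y(t)dt$. We write $(R_hy)(t)=y(t-h)$ and $(M_\omega y)(t)=e^{-i\omega t}y(t)$. The left shift semigroup on $L^2(0,\infty;\C^p)$ is $S(t)$, and $\varphi(S)=\int\varphi(h)S(h)dh$. Hardy spaces refer to the right half-plane.

\section{Motivation}\label{sec:mot}

Consider an observable discrete-time system $x_{k+1}=Ax_k$, $y_k=Cx_k$, with $n$ states and $p$ outputs. Up to output injection and changes of coordinates, it consists of $p$ shift registers, whose lengths $\nu_1\ge\dots\ge\nu_p$ are the observability indices \cite{Bru}. If $N(k)$ is the space of states whose first $k$ outputs vanish, then
\begin{equation}\label{finite1}
\dim N(k)=\sum_{j=1}^p(\nu_j-k)_+ .
\end{equation}
Thus $\sum\nu_j=n$, and exactly $\nu_1$ samples are needed to determine the state. The canonical form also shows that the number of indices exceeding $k$ is the rank, over $\C(z)$, of $\{C(z-A)^{-1}x\mid x\in N(k)\}$, and that
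\begin{equation}\label{finite2}
\nu_1=\max_{0\ne J\subset\C(z)^p}\frac{\dim\{x\mid C(z-A)^{-1}x\in J\}}{\dim_{\C(z)}J}.
\end{equation}
In the vector bundle language of Martin and Hermann \cite{MH}, $\nu_1$ is a maximal slope.

A continuous analogue is transport around a loop of length one, observed at two points a distance $a\le1/2$ apart. The two arcs act as registers of lengths $1-a$ and $a$. Hence $T_*=1-a$, although the spectrum does not depend on $a$.

For a general system no canonical form is available, and the dimensions in \eqref{finite1} are infinite. The description by ranks still makes sense, and we take it as the definition. We then prove \eqref{finite1} and \eqref{finite2} with dimension replaced by dimension per unit of frequency.

\section{Preliminaries on abstract linear systems}\label{sec:pre}

Subtracting a constant from $A$ does not change $T_*$. We therefore assume from now on that $e^{At}$ is exponentially stable. The output map $\Psi x=Ce^{A\cdot}x$ is then an isomorphism of $X$ onto a closed subspace $K\subset L^2(0,\infty;\C^p)$, the \emph{output space}. Since $S(t)\Psi=\Psi e^{At}$, there are $c_0,\eta>0$ with
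\begin{equation}\label{class}
S(t)K\subset K,\qquad \|S(t)y\|\le c_0e^{-\eta t}\|y\|,\qquad y\in K,\ t\ge0.
\end{equation}
Exact observability in time $T$ means that
\begin{equation}\label{obs}
\|y\|\le c\|y\|_{L^2(0,T)},\qquad y\in K.
\end{equation}
Let $\KK$ be the set of all closed subspaces satisfying \eqref{class} with these $c_0,\eta$. We give it the metrizable topology of strong convergence of the projections. The group $M_\omega$ acts continuously on $\KK$, and $M_\omega K$ is the output space of $(A-i\omega,C)$.

For a closed subspace $V\subset L^2(\R;\C^p)$ with orthonormal basis $(e_n)$, set
\[
k_V(\omega)=\sum_n|\hat e_n(i\omega)|^2 .
\]
This function does not depend on the basis, is additive over orthogonal sums, and equals $T$ for $V=L^2(0,T;\C)$. If $V\subset K\in\KK$, it is defined at every $\omega$, because $K\subset L^1$, and $k_V(\omega)=k_{M_\omega V}(0)$.

\begin{lemma}\label{lem:compact}
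(i) If $y_n\in K_n\in\KK$ and $(y_n)$ is bounded in $H^1(0,\infty)$, then $(y_n)$ is relatively compact in $L^2$.

(ii) The space $\KK$ is compact.

(iii) For $T\ge0$, the function $K\mapsto k_{K\cap L^2(T,\infty)}(0)$ is bounded and upper semicontinuous on $\KK$. For $T=0$ it is continuous.
\end{lemma}

The proof is given in the Appendix.

\begin{definition}
A \emph{hull} of $(A,C)$ is a compact metric space $\Omega$ with a continuous action $(\omega,\theta)\mapsto\omega\cdot\theta$ of $\R$, a point $\theta_0$ with dense orbit, and a continuous map $\theta\mapsto K_\theta\in\KK$ such that $K_{\theta_0}=K$ and $K_{\omega\cdot\theta}=M_\omega K_\theta$.
\end{definition}

The closure of $\{M_\omega K\}$ in $\KK$ is a hull, and any other hull may be used below. Measures on $\Omega$ are probability measures.

A field of bounded operators $Q_\theta$ between spaces $L^2(\R;\C^l)$ is \emph{stationary} if it is weakly Borel and $Q_{\omega\cdot\theta}=M_\omega Q_\theta M_\omega^{-1}$. A field of closed subspaces $V_\theta$ is stationary if $P_{V_\theta}$ is. Stationarity is preserved by taking kernels, closures of ranges, intersections, countable spans and polar decompositions. For an invariant measure $m$, the \emph{density} of $V$ is
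\[
\dens_mV=\int_\Omega\int_0^1k_{V_\theta}(\omega)\,d\omega\,dm(\theta).
\]
It has the dimension of time. If $V_\theta\subset K_\theta$, it equals $\int k_{V_\theta}(0)dm$ and is finite.

\begin{lemma}\label{lem:dim}
If $V$ and $Q$ are stationary, then
$\dens_mV=\dens_m(V\cap\Ker Q)+\dens_m\overline{QV}$.
\end{lemma}
\begin{proof}
Let $Z_\theta$ be the partial isometry in the polar decomposition of $Q_\theta P_{V_\theta}$, and let $\chi_j$ be the Fourier multiplier by the indicator of $[j,j+1)$. The initial and final spaces of $Z$ have densities
\[
2\pi\sum_j\int\|\chi_jZ_\theta\chi_0\|_{HS}^2\,dm
\quad\mbox{and}\quad
2\pi\sum_j\int\|\chi_0Z_\theta\chi_{-j}\|_{HS}^2\,dm .
\]
These agree, since $\|\chi_jZ_\theta\chi_0\|_{HS}=\|\chi_0Z_{j\cdot\theta}\chi_{-j}\|_{HS}$ and $m$ is invariant.
\end{proof}

A \emph{subchannel} is a closed subspace $\J\subset L^2(\R;\C^p)$ invariant under all translations. By Wiener's theorem \cite{Hel}, $\J=\{y\mid\hat y(i\omega)\in J(\omega)\mbox{ a.e.}\}$ for a measurable family of subspaces $J(\omega)\subset\C^p$. We say that $\J$ has rank $r$ if $\dim J(\omega)=r$ a.e. If $\J$ is generated by the translates of $y_1,y_2,\dots$, then $J(\omega)$ is spanned by the vectors $\hat y_n(i\omega)$. We write $\J_t=\J\cap L^2(t,\infty)$.

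\begin{lemma}\label{lem:channel}
Let $\J$ have rank $r$. There are $r'\le r$ and an isometry $\U:L^2(\R;\C^{r'})\to\J$, commuting with translations, such that $\J_t=\U L^2(t,\infty;\C^{r'})$ for all $t$. Moreover,
\[
k_{\J_a\ominus\J_b}=r'(b-a)\quad\mbox{a.e.},\qquad a<b.
\]
If $\J$ is generated by functions supported in $[0,\infty)$, then $r'=r$.
\end{lemma}
\begin{proof}
The space $\J_0$ is invariant under right translations. By the Beurling--Lax--Halmos theorem \cite{Hel}, its Laplace transform is $UH^2(\C^{r'})$, where $U\in H^\infty$ has isometric boundary values. Let $\U$ be the multiplier by $U$. The range of $U(i\omega)$ lies in $J(\omega)$, and equals it if $\J_0$ generates $\J$. Finally, $\J_a\ominus\J_b=\U L^2(a,b;\C^{r'})$, and $\U$ does not change the function $k$.
\end{proof}

\section{Observability indices}\label{sec:ind}

\begin{definition}
Let $N_\theta(T)=K_\theta\cap L^2(T,\infty)$ be the space of outputs hidden up to time $T\ge0$. Let $r_\theta(T)$ be the rank of $\{\hat y\mid y\in N_\theta(T)\}$ over the meromorphic functions on the right half-plane. The \emph{observability indices} are
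\[
\nu_j(\theta)=\sup\{T\ge0\mid r_\theta(T)\ge j\},\qquad j=1,\dots,p,\qquad\sup\emptyset=0 .
\]
\end{definition}

Inequality \eqref{obs} passes to modulations and strong limits, so
\begin{equation}\label{easy}
0\le\nu_p(\theta)\le\dots\le\nu_1(\theta)\le T_*,\qquad\theta\in\Omega .
\end{equation}
The rank can be tested by countably many minors, so the indices are Borel functions. They are invariant under the action. For ergodic $m$, they therefore have constant values $\nu_j(m)$ almost everywhere. The subchannel generated by $N_\theta(T)$ has rank $r_\theta(T)$, because the functions $\hat y$ are analytic across the imaginary axis.

The next lemma says that the hidden outputs fill their subchannel.

\begin{lemma}\label{lem:reduction}
Fix $\theta$ and $0\le a<b$, and let $\J$ be generated by $N_\theta(b)$. Then the orthogonal projection of $N_\theta(a)\cap\J$ into $\J_a\ominus\J_b$ has dense range.
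\end{lemma}
\begin{proof}
We may assume $r=r_\theta(b)\ge1$. With $\U$ from Lemma \ref{lem:channel}, put
\[
Z=\{z\in L^2(0,\infty;\C^r)\mid\U R_bz\in K_\theta\},
\]
so that $N_\theta(b)=\U R_bZ$. Let $Y$ be an $r\times r$ matrix with columns in $Z$. For $y\in N_\theta(b)$ and $0\le t\le b$ we have $R_{-t}y=S(t)y\in K_\theta$. Integration gives
\begin{equation}\label{module}
\U R_{b-h}(Y*\varphi)\in K_\theta
\end{equation}
for $0<h\le b$ and every $\C^r$-valued finite measure $\varphi$ on $[0,h]$.

Determinants and adjugates below are taken with respect to convolution; for $r=1$ the adjugate is the Dirac mass. Write $v(f)=\inf\operatorname{supp}f$. Titchmarsh's convolution theorem states that $v(f*g)=v(f)+v(g)$ for locally integrable functions on $[0,\infty)$. Since $Z$ has rank $r$, the number
\[
\mu=\inf_Yv(\det Y)
\]
is finite. We claim that $\mu=0$.

Suppose that $\mu>0$. Set $h=\min\{b,\mu/r\}$ and choose $Y$ with $v(\det Y)<\mu+h$. Let $\rho$ be the least value of $v$ on the entries of $\adj Y$. The identity $\det\adj Y=(\det Y)^{*(r-1)}$ gives $r\rho\le(r-1)v(\det Y)$. Take a column of $\adj Y$ in which $\rho$ is attained, say in row $j$, and translate it to the left by $\rho$. The resulting vector $\psi$ is supported in $[0,\infty)$ and satisfies
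\[
v(\psi_j)=0,\qquad v(Y*\psi)=v(\det Y)-\rho\ge\mu/r\ge h .
\]
Let $\varphi$ be the restriction of $\psi$ to $[0,h]$. Then $Y*\varphi$ vanishes on $(0,h)$, and \eqref{module} shows that $R_{-h}(Y*\varphi)\in Z$. Put this function in place of column $j$ of $Y$. The new determinant is $R_{-h}(\varphi_j*\det Y)$. Its support begins at $v(\det Y)-h<\mu$, a contradiction.

Now take $h=b-a$, and identify $\J_a\ominus\J_b$ with $L^2(0,h;\C^r)$ through $\U R_a$. For $f\in L^2(0,h;\C^r)$, apply \eqref{module} with $\varphi=(\adj Y*f)|_{[0,h]}$. It follows that the range in question contains $(\det Y*f)|_{(0,h)}$. A function $g$ orthogonal to the range therefore satisfies $\det Y*\overline{g(h-\cdot)}=0$ on $(0,h)$. By Titchmarsh's theorem, $g=0$ on $(v(\det Y),h)$. Since $\mu=0$, we obtain $g=0$.
\end{proof}

\begin{theorem}\label{th:index}
Let $(A,C)$ be exactly observable with $p$ outputs, and let $m$ be an invariant measure on a hull. Then
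\begin{equation}\label{index}
\dens_mN(T)=\int_\Omega\sum_{j=1}^p(\nu_j(\theta)-T)_+\,dm(\theta),\qquad T\ge0 .
\end{equation}
In particular, if $m$ is ergodic, then
\begin{equation}\label{trace}
\nu_1(m)+\dots+\nu_p(m)=\dens_mK .
\end{equation}
\end{theorem}
\begin{proof}
Write $d(t)=\dens_mN(t)$ and $\bar r(t)=\int r_\theta(t)dm$, and let $0\le a<b$.

First let $\J$ be the stationary field of subchannels generated by $N(a)$. The projection of $N(a)$ into $\J_a\ominus\J_b$ has kernel $N(b)$. Lemmas \ref{lem:dim} and \ref{lem:channel} give $d(a)-d(b)\le(b-a)\bar r(a)$.

Next let $\J$ be generated by $N(b)$. The projection of $N(a)\cap\J$ into $\J_a\ominus\J_b$ again has kernel $N(b)$, and its range is dense by Lemma \ref{lem:reduction}. Hence
\begin{equation}\label{fill}
\dens_m(N(a)\cap\J)=d(b)+(b-a)\bar r(b).
\end{equation}
Altogether,
\[
(b-a)\bar r(b)\le d(a)-d(b)\le(b-a)\bar r(a).
\]
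The function $\bar r$ is monotone, and $d(t)=0$ for $t>T_*$. Summing over fine partitions yields $d(T)=\int_T^\infty\bar r(t)dt$, which is \eqref{index}.
\end{proof}

\section{Minimal observation time}\label{sec:time}

\begin{lemma}\label{lem:limit}
If $0<T<T_*$, then $N_\theta(T)\ne\{0\}$ for some $\theta\in\Omega$.
\end{lemma}
\begin{proof}
Take $\varepsilon>0$ with $T+\varepsilon<T_*$, and $\varphi\in C_c^\infty(0,\varepsilon)$ with $\|\varphi\|=1$. For $n\ge2$ there is $y\in K$ with $\|y\|=1$ and $\|y\|^2_{L^2(0,T+\varepsilon)}\le1/n$. Put $z_\omega=\varphi(S)M_\omega y\in M_\omega K$. For every interval $I\subset(0,\infty)$, Plancherel's theorem gives
\[
\int_\R\|z_\omega\|_{L^2(I)}^2d\omega=2\pi\int|\varphi(h)|^2\|y\|_{L^2(I+h)}^2dh .
\]
The same identity holds for the time derivative $z_\omega'=-\varphi'(S)M_\omega y$, with $\varphi'$ in place of $\varphi$. Thus
\[
\int\|z_\omega\|^2d\omega\ge\pi,\qquad
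\int\big(\|z_\omega'\|^2+n\|z_\omega\|^2_{L^2(0,T)}\big)d\omega\le2\pi(\|\varphi'\|^2+1).
\]
Consequently there are $\omega_n$ and unit vectors $\zeta_n\in M_{\omega_n}K$ with
\[
\|\zeta_n'\|^2+n\|\zeta_n\|^2_{L^2(0,T)}\le2(\|\varphi'\|^2+1).
\]
By Lemma \ref{lem:compact}, along a subsequence $\omega_n\cdot\theta_0\to\theta$ and $\zeta_n\to\zeta$ in $L^2$. Then $\zeta$ is a unit vector of $N_\theta(T)$.
\end{proof}

The point $\theta$ just found might be negligible for every invariant measure. The following lemma removes this difficulty.

\begin{lemma}\label{lem:spread}
If $N_\theta(T+\varepsilon)\ne\{0\}$ for some $\theta\in\Omega$, $T\ge0$ and $\varepsilon>0$, then $\nu_1(m)>T$ for some ergodic measure $m$.
\end{lemma}
\begin{proof}
Take $0\ne y\in N_\theta(T+\varepsilon)$. Let $g(x)=\int\varphi(h)e^{ixh}dh$, where $\varphi\in C_c^\infty(0,\varepsilon)$ has integral one. If $q$ is a polynomial of degree less than $n$, then
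\[
q(\omega/n)g(\omega/n)^n=\int\psi(h)e^{i\omega h}dh
\]
for some $\psi\in C_c^\infty(0,\varepsilon)$. The functions $y_q=\psi(S)y$ form an $n$-dimensional subspace of $N_\theta(T)$, and
\[
\hat y_q(i\omega)=q(\omega/n)g(\omega/n)^n\hat y(i\omega).
\]
We show that their spectra are concentrated in an interval of length $O(n)$.

Choose $\rho\in(0,1]$ with $|g|\ge1/2$ on $[-\rho,\rho]$. Since $0\ne\hat y\in H^2$, the function $\log|\hat y(i\omega)|/(1+\omega^2)$ is integrable. Hence $\int_{-1}^1\big|\log|\hat y(inx)|\big|dx=O(n)$. For a constant $c_1$ independent of $n$, the set
\[
E_n=\{x\in[-\rho,\rho]\mid|\hat y(inx)|\ge e^{-c_1n}\}
\]
therefore has measure at least $\rho$. Normalize $\|q\|_{L^2(E_n)}=1$. Then
\begin{equation}\label{inside}
\int_{|\omega|\le n}|\hat y_q(i\omega)|^2d\omega\ge(2e^{c_1})^{-2n}.
\end{equation}
Moreover, $|q|^2\le2/\rho$ on a subset of $E_n$ of measure at least $\rho/2$. The Remez inequality states that $\sup_I|q|\le(4|I|/|E|)^{\deg q}\sup_E|q|$ for a measurable subset $E$ of an interval $I$. It gives $|q(x)|\le(c_2|x|)^n$ for $|x|\ge1$, with $c_2$ depending only on $\rho$. Since $g$ is a Schwartz function, there is $L\ge1$ with $c_2|xg(x)|\le(4e^{c_1})^{-1}$ for $|x|\ge L$. Then
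\begin{equation}\label{outside}
\int_{|\omega|>Ln}|\hat y_q(i\omega)|^2d\omega\le2\pi\|y\|^2(4e^{c_1})^{-2n}.
\end{equation}
By \eqref{inside} and \eqref{outside}, for large $n$ every $y_q$ has at least half of its energy in $|\omega|\le Ln$. Summing over an orthonormal basis gives
\[
\frac1{2Ln}\int_{-Ln}^{Ln}k_{N_{\omega\cdot\theta}(T)}(0)\,d\omega\ge\frac{\pi}{2L}.
\]
Let $m'$ be a weak-$*$ limit point of the uniform measures on these orbit segments. It is invariant, and Lemma \ref{lem:compact}(iii) gives $\dens_{m'}N(T)\ge\pi/(2L)$. By \eqref{index}, $m'\{\nu_1>T\}>0$. Some ergodic component of $m'$ has the required property.
\end{proof}

\begin{theorem}\label{th:time}
Let $(A,C)$ be exactly observable with $p<\infty$ outputs, and let $\Omega$ be a hull. Then
\begin{equation}\label{main}
T_*=\max_m\nu_1(m)=\max_{m,\J}\frac{\dens_m(K\cap\J)}{\rank\J}.
\end{equation}
Here $m$ runs over the ergodic measures on $\Omega$, and $\J$ over the stationary fields of subchannels whose rank is $m$-a.e.\ a positive constant. Both maxima are attained.
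\end{theorem}
\begin{proof}
If $T>T_*$, the projection of $K\cap\J$ into $\J_0\ominus\J_T$ is injective. Lemmas \ref{lem:dim} and \ref{lem:channel} give $\dens_m(K\cap\J)\le T\rank\J$. Together with \eqref{easy}, this shows that neither supremum exceeds $T_*$. We may thus assume $T_*>0$.

By Lemmas \ref{lem:limit} and \ref{lem:spread}, there are ergodic measures $m_n$ with $\nu_1(m_n)\to T_*$. Let $m'$ be a limit point. For $0\le T<T_*$, formula \eqref{index} and upper semicontinuity yield
\[
T_*-T\le\dens_{m'}N(T)\le p\,(T_*-T)\,m'\{\nu_1>T\}.
\]
Letting $T\uparrow T_*$, we get $m'\{\nu_1=T_*\}\ge1/p$. Hence $\nu_1(m)=T_*$ for some ergodic component $m$.

Let $r$ be the number of indices of $m$ equal to $T_*$. Choose $b\in(0,T_*)$ larger than all the other indices, and let $\J$ be generated by $N(b)$. It has rank $r$ almost everywhere. By \eqref{index} and \eqref{fill} with $a=0$,
\[
\dens_m(K\cap\J)=r(T_*-b)+rb=rT_* . \qedhere
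\]
\end{proof}

Define the upper density of the system by
\[
D_*=\lim_{L\to\infty}\sup_{x\in\R}\frac1L\int_x^{x+L}k_K(\omega)d\omega .
\]

\begin{corollary}\label{cor:density}
Under the assumptions of Theorem \ref{th:time}, $D_*=\max_m\sum_j\nu_j(m)$. Hence $D_*/p\le T_*\le D_*$, and $T_*=D_*$ for one output.
\end{corollary}
\begin{proof}
The function $\theta\mapsto k_{K_\theta}(0)$ is continuous. Its upper uniform mean along a dense orbit is the maximum of its integrals over ergodic measures. Now use \eqref{trace} and \eqref{main}.
\end{proof}

\begin{remark}
Suppose that the generalized eigenvectors of $A$ are complete, and list the eigenvalues $\lambda_n$ with algebraic multiplicity. Orthonormalizing a chain of finite-dimensional invariant subspaces gives a basis of $K$ with $\langle S(t)e_n,e_n\rangle=e^{\lambda_nt}$. Fourier transformation gives
\[
k_K(\omega)=\sum_n\frac{2|\operatorname{Re}\lambda_n|}{|i\omega-\lambda_n|^2}.
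\]
For eigenvalues on a vertical line, $D_*$ is therefore $2\pi$ times their upper uniform density. In particular, for separated real $\omega_n$ and unit vectors $v_n\in\C^p$, formula \eqref{main} gives the critical length for $\{e^{i\omega_nt}v_n\}$ to be a Riesz sequence in $L^2(0,T;\C^p)$. Corollary \ref{cor:density} then reduces to the bounds of \cite{Kah,Beu,BKM}.
\end{remark}

\section{Observation time of system \eqref{cascade}}\label{sec:cas}

Let $C_2\in\mathcal L(D(A_2),\C^q)$ be admissible. Let the sensor be a regular linear system with input space $\C^q$, output space $\C^p$ and transfer function $G$. Then \eqref{cascade}, with $u=0$, is a semigroup system with an admissible output \cite[Lemma 4.1]{FWG}; the extra term $D_1C_2$ is admissible as well. After subtracting a large constant from both generators, the cascade is exponentially stable and $G$ is bounded and analytic in a half-plane $\operatorname{Re}s>-\eta$. The output is
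\[
y=\Psi_1x_1(0)+G\Psi_2x_2(0),
\]
where $G$ acts as a Fourier multiplier.

Suppose that the cascade is exactly observable. Then so are $(A_1,C_1)$ and $(A_2,C_2)$. Denote their output spaces by $K^1,K^2$, their minimal times by $T_*^1,T_*^2$ and their upper densities by $D_*^1,D_*^2$. The map
\begin{equation}\label{sum}
(y_1,y_2)\mapsto y_1+Gy_2
\end{equation}
is an isomorphism of $K^1\times K^2$ onto the output space $K$ of the cascade.

Let $\Omega$ be the closure of the triples $(M_\omega K^1,M_\omega K^2,G(\cdot+i\omega))$, with locally uniform convergence in the last entry. It is compact by Lemma \ref{lem:compact} and Montel's theorem. The operator $Q_\theta=(P_{K^1_\theta},\,G_\theta P_{K^2_\theta})$ and its adjoint are strongly continuous in $\theta$, and $Q_\theta$ is uniformly bounded below on $K_\theta^1\times K_\theta^2$. Its range $K_\theta$ therefore depends continuously on $\theta$. Thus $\Omega$ is a hull of all three systems.

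\begin{theorem}\label{th:cascade}
Suppose that system \eqref{cascade} is as above and exactly observable. For an ergodic measure $m$ on $\Omega$, let $(\alpha_j)_{j\le p}$, $(\beta_j)_{j\le q}$ and $(\gamma_j)_{j\le p}$ be the indices of the sensor, the plant and the cascade. Then $T_*=\max_m\gamma_1$, and the following assertions hold.

(i) $\sum\gamma_j=\sum\alpha_j+\sum\beta_j$, and $\gamma_j\ge\alpha_j$ for all $j$. Moreover,
\[
\sum(\gamma_j-T)_+\ge\sum(\alpha_j-T)_++\sum(\beta_j-T)_+,\qquad T\ge0 .
\]

(ii) $\max\{T_*^1,T_*^2\}\le T_*\le T_*^1+D_*^2$.

(iii) If $G$ is uniformly bounded below on some vertical line in $\operatorname{Re}s\ge0$, then $\gamma_j\ge\beta_j$ for $j\le q$, and $T_*\le T_*^2+D_*^1$.

(iv) If $p=q$ and each channel passes through its own copy of one scalar sensor, with index $\alpha$, then $\gamma_j=\beta_j+\alpha$ for all $j$.
\end{theorem}
\begin{proof}
The formula for $T_*$ is Theorem \ref{th:time}.

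Proof of (i). Apply Lemma \ref{lem:dim} to \eqref{sum} and use \eqref{trace} to get the identity. By causality, \eqref{sum} maps $N^1(T)\times N^2(T)$ injectively into $N(T)$, so \eqref{index} gives the displayed inequality. The inclusion $N^1(T)\subset N(T)$ gives $\gamma_j\ge\alpha_j$.

Proof of (ii). By (i), $\max\{\alpha_1,\beta_1\}\le\gamma_1\le\alpha_1+\sum\beta_j$. Take maxima over $m$.

Proof of (iii). Every $G_\theta$ has rank $q$ over the meromorphic functions, and $G_\theta N^2_\theta(T)\subset N_\theta(T)$. Hence $\gamma_j\ge\beta_j$. By (i), $\gamma_1\le\beta_1+\sum\alpha_j$.

Proof of (iv). We identify functions with their transforms. At each point of $\Omega$ we have $G=gI$ and $K^1=K^0\otimes\C^p$, where $K^0=H^2\ominus\vartheta H^2$ for a scalar inner function $\vartheta$. Put
\[
K^\sharp=K^1\oplus\vartheta K^2=H^2(\C^p)\ominus\vartheta\big(H^2(\C^p)\ominus K^2\big).
\]
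The space $H^2(\C^p)\ominus K^2$ is invariant under scalar $H^\infty$ multipliers. Therefore
\begin{equation}\label{mult}
fK^2\subset K^\sharp\quad\mbox{whenever}\quad f\in H^\infty\ \mbox{and}\ \bar f\vartheta\in H^\infty .
\end{equation}
This applies to $f=1$, and to every $f\in K^0$, since such an $f$ is bounded and orthogonal to $\vartheta H^2$. It also applies to $f=g$. Indeed, the response on $(0,\infty)$ to an input supported in $(-\infty,0)$ is a free output of the sensor, and this property passes to limits. So $g\,(H^2)^\perp$ is orthogonal to $\vartheta H^2$, which means that $\bar g\vartheta\in H^\infty$.

It follows that $K\subset K^\sharp$ and $k_K\le k_{K^\sharp}=k_{K^1}+k_{K^2}$. The two sides have the same mean by (i). Hence $K=K^\sharp$ for $m$-a.e.\ point. Delays add under multiplication, so \eqref{mult} gives $\gamma_j\ge\alpha+\beta_j$ when $\alpha,\beta_j>0$. If one of these numbers is zero, the same inequality follows from $K^1,K^2\subset K^\sharp$. By (i), all these inequalities are equalities.
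\end{proof}

\begin{remark}
If $p=1$ and $\Omega$ has a unique invariant measure, the upper bound in (ii) is an equality. Since $D_*^2$ can be as large as $qT_*^2$, the time of a cascade can exceed the sum of the times of its parts. Section \ref{sec:ex} shows that it can also be smaller than that sum.
\end{remark}

\section{Transport equations coupled at the boundary}\label{sec:tr}

Consider $n$ lines with arbitrary travel times $\tau_j>0$:
\begin{equation}\label{transport}
\left\{\begin{array}{l}
\partial_tw_j+\partial_xw_j=0,\quad x\in(0,\tau_j),\qquad\xi_j(t)=w_j(\tau_j,t),\\[1mm]
w(0,t)=\mathsf B\xi(t),\qquad y(t)=\mathsf C\xi(t).
\end{array}\right.
\end{equation}
Here $\mathsf B$ is any $n\times n$ matrix and $\mathsf C$ is a $p\times n$ matrix of rank $p$. This form includes difference equations, networks of strings written in Riemann invariants, and cascades of such systems. Equivalently, $\xi_j(t+\tau_j)=(\mathsf B\xi(t))_j$ for $t>0$. We identify the initial state with $w=(\xi_j|_{(0,\tau_j)})_j\in\bigoplus_jL^2(0,\tau_j)$. Then
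\[
\hat y=H\hat w,\qquad H(s)=\mathsf C(I-E(s)\mathsf B)^{-1},\qquad E(s)=\operatorname{diag}(e^{-\tau_js}).
\]
If the columns of $\mathsf N$ form a basis of $\Ker\mathsf C$, then the $n-p$ columns of $F=(I-E\mathsf B)\mathsf N$ form a basis of $\Ker H$.

Let $\Gamma=\Z\tau_1+\dots+\Z\tau_n$. The finite sums $f=\sum_{\gamma\in\Gamma}f_\gamma e^{-\gamma s}$ form a ring $\mathcal R$ of Laurent polynomials, which has unique factorization. Let $\mathbb F$ be its field of fractions. For $f\ne0$, let $\lo f$ and $\hi f$ be the least and the greatest $\gamma$ with $f_\gamma\ne0$.

Let $W\subset\mathbb F^n$ be a subspace that strictly contains $\Ker H$. Scale the exterior product of a basis of $W$ so that its coordinates $\pi_I$, $|I|=\dim W$, belong to $\mathcal R$ and have no common factor. With $\tau_I=\sum_{j\in I}\tau_j$, define
\[
r(W)=\dim W-(n-p),\qquad
\deg W=\min_I\lo\pi_I+\min_I(\tau_I-\hi\pi_I),
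\]
where the minima are over the nonzero coordinates. The vector $\pi$ is unique up to a monomial factor, so $\deg W$ is a well-defined element of $\Gamma$. Write $\tau=\tau_1+\dots+\tau_n$.

Suppose that \eqref{transport} is exactly observable. Multiplying solutions by $e^{-at}$ replaces $\mathsf B$ by $E(a)\mathsf B$ and $s$ by $s+a$. This changes neither $T_*$ nor the degrees, so we may assume exponential stability.

Let $\Omega$ be the torus of characters of $\Gamma$, with $(\omega\cdot\theta)(\gamma)=e^{-i\omega\gamma}\theta(\gamma)$. By the Kronecker--Weyl theorem, every orbit is dense and Haar measure is the only invariant measure. Let $\Psi_\theta$ be the output map of \eqref{transport} with $\mathsf B$ replaced by $\operatorname{diag}(\theta(\tau_j))\mathsf B$. It is norm continuous in $\theta$ on finite time intervals, and $\Psi_{\omega\cdot\theta}=M_\omega\Psi_\theta M_\omega^{-1}$. The stability and observability estimates thus hold uniformly on $\Omega$, and the ranges $K_\theta$ of $\Psi_\theta$ make $\Omega$ a hull. The state space has density $\tau$. By Lemma \ref{lem:dim} and Theorems \ref{th:index} and \ref{th:time}, the indices of Haar measure satisfy
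\begin{equation}\label{trsum}
\nu_1=T_*,\qquad\nu_1+\dots+\nu_p=\tau .
\end{equation}

An \emph{impulse state} is a vector $w$ whose $j$-th entry is a finite combination of Dirac masses in $[0,\tau_j]$, such that $e^{t_0s}\hat w\in\mathcal R^n$ for some real $t_0$. It is \emph{hidden for time $T$} if
\begin{equation}\label{hidden}
H\hat w=e^{-Ts}H\hat w'
\end{equation}
for some impulse state $w'$.

\begin{lemma}\label{lem:impulse}
For $0<T<T_*$ there is an impulse state $w$, hidden for time $T$, with $H\hat w\ne0$.
\end{lemma}

The proof is given in the Appendix.

\begin{theorem}\label{th:transport}
If system \eqref{transport} is exactly observable, then
\begin{equation}\label{algebraic}
T_*=\max_{\Ker H\subsetneq W\subset\mathbb F^n}\frac{\deg W}{r(W)} .
\end{equation}
In particular, $T_*=(k_1\tau_1+\dots+k_n\tau_n)/r$ with integers $k_j$ and $1\le r\le p$.
\end{theorem}
\begin{proof}
We first show that $\deg W\le rT_*$, where $r=r(W)$. Fix a character $\theta$ whose indices are those of Haar measure. The substitution $e^{-\gamma s}\mapsto\theta(\gamma)e^{-\gamma s}$ is an automorphism of $\mathcal R$ preserving $\lo$ and $\hi$, and it carries $H$ to the corresponding function for $\theta$. For this inequality we may therefore assume $\theta=1$.

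Take $0\le t_j<\nu_j$, or $t_j=0$ if $\nu_j=0$. The outputs hidden up to time $t_j$ have rank at least $j$; for $t_j=0$ this holds because $H$ has rank $p$. Since $HW$ has dimension $r$, we can successively choose states $w^{r+1},\dots,w^p$, with the output of $w^j$ vanishing on $(0,t_j)$, so that
\[
\Delta=\pi\wedge\hat w^{r+1}\wedge\dots\wedge\hat w^p\ne0 .
\]
The scalar $\Delta$ is the Laplace transform of a compactly supported measure. Expansion in minors shows that its support ends no later than $\max_I(\hi\pi_I+\tau-\tau_I)$.

On the other hand, $w^j$ satisfies \eqref{hidden} with $T=t_j$, where $w'$ is the state at time $t_j$. Since $\Ker H\subset W$, replacing $\hat w^j$ by $e^{-t_js}\hat w'$ leaves $\Delta$ unchanged. So the support begins no earlier than $\min_I\lo\pi_I+\sum_{j>r}t_j$. Comparing the two ends and letting $t_j\to\nu_j$, we obtain from \eqref{trsum}
\[
\deg W\le\tau-\sum_{j>r}\nu_j=\nu_1+\dots+\nu_r\le rT_* .
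\]

We now construct a maximizer. For $0<T<T_*$, let $W_T$ be spanned by $\Ker H$ and the vectors $e^{t_0s}\hat w$, where $w$ runs over the impulse states hidden for some time $T'\ge T$. By Lemma \ref{lem:impulse}, $W_T\ne\Ker H$. These spaces decrease with $T$, so they equal a fixed space $W$ for all $T$ close to $T_*$.

For such $T$, choose $r=r(W)$ of these impulse states that give a basis of $W$ modulo $\Ker H$. Since the $\pi_I$ have no common factor,
\[
F_1\wedge\dots\wedge F_{n-p}\wedge\hat w^1\wedge\dots\wedge\hat w^r=e^{-cs}f\pi
\]
for some $c\in\R$ and $0\ne f\in\mathcal R$. In each vector on the left, the exponents of the $j$-th entry lie in $[0,\tau_j]$. So those of the $I$-th coordinate of the product are at most $\tau_I$. By \eqref{hidden}, they are at least $rT$. Thus, whenever $\pi_I\ne0$,
\[
c+\lo f+\lo\pi_I\ge rT,\qquad c+\hi f+\hi\pi_I\le\tau_I .
\]
Hence $\deg W\ge rT+\hi f-\lo f\ge rT$. Letting $T\uparrow T_*$ completes the proof.
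\end{proof}

\section{A loop with two delay sensors}\label{sec:ex}

Let the plant be a transport loop whose output satisfies $z(t+\tau_3)=z(t)/2$. The sensor consists of two delay lines, and it compares the signal with its two echoes:
\begin{equation}\label{echo}
y_1(t)=z(t)-z(t-\tau_1),\qquad y_2(t)=z(t)-z(t-\tau_2).
\end{equation}
For $t<\tau_j$, the echo is the unknown initial content of line $j$. This is system \eqref{transport} with
\[
\mathsf B=\begin{pmatrix}0&0&1\\0&0&1\\0&0&1/2\end{pmatrix},\qquad
\mathsf C=\begin{pmatrix}-1&0&1\\0&-1&1\end{pmatrix}.
\]
It is exactly observable. Indeed, $y_1(\cdot+\tau_1)$ is the plant output from the state $(e^{A_2\tau_1}-I)x_2(0)$, and $e^{A_2\tau_1}-I$ is invertible because the plant is exponentially stable. Once $z$ is known, $y$ gives the contents of both lines.

Suppose that $\tau_1,\tau_2,\tau_3$ are rationally independent. Subtract the smallest of the three numbers from the other two, and repeat this step indefinitely. The entries stay positive and do not increase, and the subtracted amounts have a finite sum. At least two entries tend to zero. Otherwise the third would eventually always be the smallest, would stay constant, and would be subtracted infinitely often. Let $\ell\ge0$ be the limit of the largest entry.

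\begin{theorem}\label{th:example}
For rationally independent travel times, the cascade \eqref{echo} has
\[
T_*=\nu_1=\frac{\tau_1+\tau_2+\tau_3+\ell}{2},\qquad
\nu_2=\frac{\tau_1+\tau_2+\tau_3-\ell}{2}.
\]
If $(\tau_1,\tau_2,\tau_3)=(1,\,1+\lambda,\,1+\lambda+\lambda^2)$, where $\lambda$ is the real root of $\lambda+\lambda^2+\lambda^3=1$, then $T_*=(\tau_1+\tau_2+\tau_3)/2\notin\Gamma$.
\end{theorem}
\begin{proof}
For a character $\theta$, put $(c_1,c_2,c_3)=(\theta(\tau_1),\theta(\tau_2),\theta(\tau_3)/2)$. A nonzero state has zero output on $(0,T)$ if and only if either $T<\max_j\tau_j$, or some $0\ne z\in L^2(0,T)$ satisfies
\begin{equation}\label{periods}
z(t)=c_jz(t-\tau_j),\qquad\tau_j<t<T,\quad j=1,2,3 .
\end{equation}
For any positive lengths and nonzero multipliers, let $f$ be the supremum of the times $T$ for which this alternative holds.

Let $\tau_a$ be the smallest length. For $j\ne a$, replace $(\tau_j,c_j)$ by $(\tau_j-\tau_a,c_j/c_a)$. If $T\ge2\tau_a$, restriction to $(0,T-\tau_a)$ is a bijection between the solutions of \eqref{periods} and those of the new system. Also, $T<\max\tau_j$ exactly when $T-\tau_a$ is less than the new largest length. If $\tau_a<T<2\tau_a$, the alternative holds for both systems: for the old one take $z$ supported in $(T-\tau_a,\tau_a)$, and for the new one note that $T-\tau_a<\tau_a$. Thus one step decreases $f$ by $\tau_a$ and $\sum\tau_j$ by $2\tau_a$. It preserves $2f-\sum\tau_j$.

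We claim that at every stage
\begin{equation}\label{squeeze}
\max_j\tau_j\le f\le\tau_1+\tau_2+\tau_3 .
\end{equation}
Only the upper bound needs proof. Let $z$ solve \eqref{periods} with $T>\sum\tau_j$, and extend it to $\R$ by the first relation. The function $z-c_jR_{\tau_j}z$ also satisfies the first relation, and it vanishes on an interval longer than $\tau_1$ for $j=2,3$. Hence all three relations hold on $\R$. Reversing the steps, the three original relations hold on $\R$. They make $|z|$ both periodic and halved by a translation, so $z=0$.

Both bounds in \eqref{squeeze} tend to $\ell$. Hence $2f-\sum\tau_j=\ell$ for every $\theta$, and \eqref{trsum} gives the two indices.

In the stated example, the cubic is irreducible over $\mathbb Q$, so the lengths are rationally independent. One step permutes them and multiplies them by $\lambda<1$. Therefore $\ell=0$, and $T_*=(3+2\lambda+\lambda^2)/2$ does not belong to $\Gamma=\Z+\Z\lambda+\Z\lambda^2$.
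\end{proof}

\begin{remark}
In this example, $T_*^1\approx1.54$, $T_*^2\approx1.84$ and $T_*\approx2.19$. The minimal time is not the length of any path made of complete passages through the lines, nor a difference of such lengths. The subtraction step is the one used for words with three periods \cite{CMR}, and the condition $\ell=0$ leads to the fractal known as the Rauzy gasket \cite{AS}. This suggests that \eqref{main} and \eqref{algebraic} admit no elementary closed form.
\end{remark}

\section{Conclusions}\label{sec:con}

The observability indices of finite-dimensional theory extend, as real numbers, to exactly observable systems on Hilbert spaces with finitely many outputs. Their sum is the spectral density, and the largest of them over all ergodic measures is the minimal observation time. For a plant observed through sensor dynamics, they show how the time is shared among the channels.

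Exact observability in some time is a hypothesis throughout, so diffusive components such as the heat plant of \cite{FWG} are not covered. Observability at the critical time itself is not decided. The arguments also use that the number of outputs is finite, and distributed measurements of multi-dimensional equations remain open.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
(i) This follows from Rellich's theorem and the uniform bound on tails in \eqref{class}.

(ii) Given $K_n\in\KK$, pass to a subsequence with $P_{K_n}\to Q$ in the weak operator topology. Let $f\in L^2$ and $\varphi\in C_c^\infty(0,1)$. The functions $\varphi(S)P_{K_n}f\in K_n$ are bounded in $H^1$. By (i), they converge in norm to $\varphi(S)Qf$. Hence $Q\varphi(S)Qf=\varphi(S)Qf$. Letting $\varphi$ approximate the Dirac mass gives $Q^2=Q$. So $Q$ is an orthogonal projection, and the convergence is therefore strong. Property \eqref{class} passes to its range.

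(iii) By \eqref{class}, $\int_L^\infty|y|dt\le ce^{-\eta L}\|y\|$ for $y\in K\in\KK$. Let $u_1,\dots,u_p$ be the standard basis of $\C^p$. The functional $y\mapsto\int y_i\,dt$ on $K$ is represented by $g_i(K)=\lim_{L\to\infty}P_K(1_{(0,L)}u_i)$. The limit is uniform in $K$, so $g_i$ is continuous. For $V\subset K$ we have $k_V(0)=\sum_i\|P_Vg_i(K)\|^2$, which settles the case $T=0$. For $V=K\cap L^2(T,\infty)$, the projection $P_V$ is the decreasing strong limit of $(P_K1_{(T,\infty)}P_K)^n$. Thus $k_V(0)$ is a decreasing limit of continuous functions of $K$.
\end{proof}

The next proof uses the boundary counting argument by which jumps of an integrated density of states produce finitely supported eigenfunctions; compare \cite{KLS}.

\begin{proof}[Proof of Lemma \ref{lem:impulse}]
Since $T<\nu_1$, for almost every $\theta$ the equations
\[
\xi_j(t+\tau_j)=\theta(\tau_j)(\mathsf B\xi(t))_j,\qquad\mathsf C\xi(t)=0,\qquad0<t<T,
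\]
have a nonzero solution in $\bigoplus_jL^2(0,T+\tau_j)$. Projecting a suitable fixed vector onto the solution spaces gives a bounded measurable family of solutions $\xi^\theta$ that is not almost everywhere zero.

For $t\in\R$, let $Z_t\subset\ell^2(\Gamma;\C^n)$ consist of the sequences $\zeta$ such that $\zeta_j(\gamma)=0$ unless $0<t+\gamma<T+\tau_j$, and
\begin{equation}\label{discrete}
\zeta_j(\gamma+\tau_j)=(\mathsf B\zeta(\gamma))_j,\qquad\mathsf C\zeta(\gamma)=0\qquad\mbox{whenever }0<t+\gamma<T .
\end{equation}
Put $\zeta^t(\gamma)=\int\overline{\theta(\gamma)}\,\xi^\theta(t+\gamma)d\theta$. Parseval's identity gives
\[
\int_\R\|\zeta^t\|^2dt=\int\|\xi^\theta\|^2d\theta\in(0,\infty),
\]
and $\zeta^t\in Z_t$ for almost every $t$. Let $h(t)$ be the trace of the diagonal block of $P_{Z_t}$ at $0\in\Gamma$. By translation, the block at $\gamma$ has trace $h(t+\gamma)$. Since $Z_t\ne\{0\}$ on a set of positive measure, $\int h>0$.

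Suppose that, for almost every $t$, the space $Z_t$ has no nonzero element of finite support. Identify $\Gamma$ with $\Z^d$ and let $\Lambda$ be a cube. Let $\partial\Lambda\subset\Lambda$ be its boundary layer, of a fixed width exceeding the diameter of $\{0,\tau_1,\dots,\tau_n\}$ in $\Z^d$. If $\zeta\in Z_t$ vanishes on $\partial\Lambda$, then $1_\Lambda\zeta\in Z_t$, and so $1_\Lambda\zeta=0$. Hence
\[
\sum_{\gamma\in\Lambda}h(t+\gamma)\le\dim(1_\Lambda Z_t)\le n\,\#\{\gamma\in\partial\Lambda\mid0<t+\gamma<T+\tau\}.
\]
Integration in $t$ gives $|\Lambda|\int h\le n(T+\tau)|\partial\Lambda|$, which fails for large cubes.

There are thus $t_0\notin\Gamma$ and a nonzero finitely supported $\zeta\in Z_{t_0}$. Let $\xi=\sum_\gamma\zeta(\gamma)\delta_{t_0+\gamma}$. Let $w_j$ be the restriction of $\xi_j$ to $(0,\tau_j)$, and let $w'_j$ be its restriction to $[T,T+\tau_j)$, translated by $-T$. By \eqref{discrete}, $\xi|_{(0,T)}=\mathsf Nz$ for some measure $z$, and
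\[
\hat w+E\mathsf B\mathsf N\hat z=\hat\xi=\mathsf N\hat z+e^{-Ts}\hat w' .
\]
So $\hat w-e^{-Ts}\hat w'=F\hat z$, which gives \eqref{hidden}.

An earliest mass of $\xi$ must belong to $w$, so $w\ne0$. All masses of $w$ lie in the interior of the lines. If $H\hat w=0$, convolution with a narrow bump function would give a nonzero $L^2$ state with zero output. This contradicts observability.
\end{proof}

\end{document}
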